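# Logarithmic worst-case rates for the Markov approximation of Hawkes control values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khabou and Talbi make a controlled Hawkes jump-diffusion Markovian by replacing its kernel with a sum of $n$ exponentials, and they bound the change in optimal value by the $L^1$ error. We determine how much a different choice of exponentials can gain. We consider univariate, unmarked problems on a fixed horizon, with bounded coefficients that are Lipschitz in time and state, and we ask one approximating kernel to serve all of them. Every kernel in the unit ball of $L^1$ has an approximation with value error $O((\log n)^{-1/2000})$, although the $L^1$ error does not vanish uniformly on this ball. A logarithmic rate is unavoidable: for an explicit continuous kernel, every sum of $n$ real exponentials has error at least $c(\log n)^{-14}$. On $s$-Hölder kernels, $0<s\le1$, the rate $n^{-s}$ can be improved by at most a power of $\log n$.

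## 1 Introduction and preliminary results

### 1.1 Introduction

Trades, neuronal spikes and cyber attacks arrive in clusters. The point processes of Hawkes [8], in the nonlinear form of Brémaud and Massoulié [3], are a standard model for such events. When a process $N$ of this kind, with intensity $\lambda$, drives the jumps of a controlled diffusion, one obtains the system

$$
\begin{cases}
dX_t=\mu(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t+\gamma(t,X_{t-},\alpha_t)\,dN_t,\qquad X_0=0,\\
\lambda_t=\lambda_\infty(t,X_{t-})+\psi\Big(\int_0^{t-}\phi(t-s)\,\nu(s,X_{s-},\alpha_s)\,dN_s\Big),
\end{cases}\tag{1.1}
$$

and the optimal value

$$
V(\phi)=\sup_\alpha\mathbb E\Big[\int_0^1 f(t,X_t,\alpha_t)\,dt+g(X_1)\Big].\tag{1.2}
$$

If the kernel $\phi$ is a sum of $n$ exponentials, then $n$ additional state variables make (1.1) Markovian. This suggests approximating a general kernel, as Lemonnier and Vayatis [11] did with exponentials and Duarte, Löcherbach and Ost [6] with Erlang kernels. Khabou and Talbi [9, Theorem 4.1] carried this out for control problems. For Lipschitz rewards they proved

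$$
|V(\tilde\phi)-V(\phi)|\le C\|\tilde\phi-\phi\|_1,\tag{1.3}
$$

and obtained convergence from the density of exponential sums.

Bielecki, Mastrolia and Yan [2] have since proved convergence for kernels that depend on the current action. Acero, Plank and Zhang [1] obtained regret bounds for market making with completely monotone kernels. Both works proceed through a norm of $\tilde\phi-\phi$. Lower bounds based on Hankel matrices, such as that of Song [18], concern the approximation of the memory itself and do not address control values.

For general kernels, (1.3) gives no uniform rate. A sum of $n$ real exponentials has fewer than $n$ sign changes, so its $L^1$ distance from $\operatorname{sign}\sin(2\pi kt)$ is at least $\frac12-\frac n{2k}$. However, distant kernels may have close values. We therefore ask for the best possible use of $n$ real exponentials, when the same sum must serve every problem satisfying Assumption 1.1 below. The answer depends on the regularity of $\phi$.

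- On the unit ball of $L^1$, the values can be approximated uniformly. The best worst-case error lies between $c(\log n)^{-14}$ and $C(\log n)^{-1/2000}$ (Theorems 3.1 and 4.1).
- On the unit ball of $s$-Hölder kernels, $0<s\le1$, it lies between $cn^{-s}(\log n)^{-14}$ and $Cn^{-s}$ (Corollary 4.2).
- At each kernel in the Lipschitz unit ball, a weighted and truncated form of (1.3) can be reversed (Proposition 1.2).

For the uniform bound we view $\phi(t-s)$ as a weighted graph on the time axis and compare kernels through random samples, as in the graph limit theory of Lovász and Szegedy [12]. The closest earlier work is Szegedy's qualitative compactness theory for functions on abelian groups [19]. Our quantitative argument borrows several tools:

- Krylov's shaking of coefficients [10] and Rust's random grids [15];
- the pinning lemma of Montanari [13] and of Raghavendra and Tan [14];
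- Chang's lemma [4], applied after a sampling step in the spirit of Croot and Sisask [5] and Sanders [16];
- the replacement of large integers by small ones with the same short relations, as in Frank and Tardos [7].

Section 1.2 fixes the framework. Section 2 shows that values depend on the kernel essentially through finite samples, and that step kernels can imitate these samples. Section 3 deduces the uniform approximation, and Section 4 gives the lower bound. The longer proofs occupy Section 5 and Appendices A and B.

**Notations.** We identify $[0,1)$ with $\mathbb T=\mathbb R/\mathbb Z$ and write $\|z\|$ for the distance from $z$ to $\mathbb Z$. The projection of $y$ on $[-B,B]$ is $[y]_B$. The total variation distance between the laws of two random variables is $\mathrm{TV}$. The constants $c,C>0$ may change from line to line.

### 1.2 Preliminary results

Let $W$ be a Brownian motion and $\Pi$ an independent Poisson measure on $[0,1]\times\mathbb R_+$ with Lebesgue intensity. In (1.1), $N$ counts the atoms $(t,\theta)$ of $\Pi$ with $\theta\le\lambda_t$. Controls take values in a Polish space $A$ and are predictable for the filtration of $(W,\Pi)$. A kernel is any Borel function $\phi:[0,1]\to\mathbb R$. Fix $L\ge1$.

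**Assumption 1.1.** *The real functions $\mu,\sigma,\gamma,\nu,f,g,\lambda_\infty,\psi$ are continuous and bounded by $L$. They are $L$-Lipschitz in their real variables, including time, uniformly in the action. Moreover $|\nu|\le1$, $\lambda_\infty\ge0$, and $\psi$ is nonnegative and nondecreasing.*

This is the bounded-$\psi$ case of [9], without marks, and with added boundedness and regularity in time. We need no stability condition. Indeed, only the finitely many atoms with $\theta\le2L$, which we call *candidates*, can be accepted. So (1.1) is solved uniquely from one candidate to the next.

Let $\mathcal P_L$ be the class of problems satisfying Assumption 1.1, and set

$$
d_L(\phi,\tilde\phi)=\sup_{\mathsf p\in\mathcal P_L}|V_{\mathsf p}(\phi)-V_{\mathsf p}(\tilde\phi)|\le4L,
\qquad
\Delta(\phi,\tilde\phi)=\int_0^1(1-u)\big(1\wedge|\phi(u)-\tilde\phi(u)|\big)\,du .
$$

Let $\mathcal E_n$ be the set of sums $\sum_{k=1}^n\eta_ke^{-\beta_kt}$ with real $\eta_k,\beta_k$. Let $\mathcal M_n$ be the set of kernels that are monotone on each of at most $n$ intervals partitioning $[0,1]$. A nonzero element of $\mathcal E_n$ has fewer than $n$ zeros. Applying this to derivatives gives $\mathcal E_n\subset\mathcal M_n$.

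**Proposition 1.2.** *For all kernels, $d_L(\phi,\tilde\phi)\le8L^3\Delta(\phi,\tilde\phi)$. If $\phi$ is $1$-Lipschitz and $|\phi|\le1$, then also $d_{10}(\phi,\tilde\phi)\ge\Delta(\phi,\tilde\phi)/(8e)$ for every $\tilde\phi$.*

*Proof.* See Appendix B. The first assertion is the counterpart of (1.3) in our setting. ∎

## 2 Continuity with respect to samples of the kernel

Given an integer $m\ge2$, let $M=2m^{12}$ and let $U_1,\dots,U_M$ be independent and uniform on $\mathbb T$. The *pattern* of $\phi$ is the random array

$$
\mathsf S_m(\phi)=\Big(\big(\lfloor mU_i\rfloor\big)_{i\le M},\ \big(\phi(U_i-U_j)\big)_{j<i\le M}\Big),
$$

with differences taken modulo one. We call its two parts the *labels* and the *edges*.

### 2.1 The pattern determines the values

**Theorem 2.1.** *Let $1\le B\le m$, and let $\phi,\tilde\phi$ take finitely many values, all in $[-B,B]$. With $C$ depending only on $L$,*

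$$
d_L(\phi,\tilde\phi)\le C\Big(Bm^{-1/6}+\mathrm{TV}\big(\mathsf S_m(\phi),\mathsf S_m(\tilde\phi)\big)\Big).
$$

*Proof.* See Section 5.1. ∎

### 2.2 Step kernels imitate every pattern

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\phi$ take values in a set $\Sigma$ with at most $M$ elements. Then there are $J\le\exp(CM^{13})$ and a $\Sigma$-valued kernel $\tilde\phi$, constant on each interval $[i/J,(i+1)/J)$, such that*

$$
\mathrm{TV}\big(\mathsf S_m(\phi),\mathsf S_m(\tilde\phi)\big)\le C/M .
$$

*Proof.* See Section 5.2. ∎

The bound on $J$ does not depend on how fast $\phi$ oscillates. The construction moves the oscillations to lower frequencies and preserves their short additive relations.

## 3 The uniform Markov approximation of the values

Fix $\beta>0$ and, as in [9], consider sums $\phi^n(t)=\sum_{k=1}^n\eta_ke^{-\beta kt}$. Suppose that $\phi$ is bounded by $R$ and $s$-Hölder with constant $R$, where $0<s\le1$. Jackson's theorem, applied to $x^{-1}\phi(-\beta^{-1}\log x)$ on $[e^{-\beta},1]$, gives such a sum with

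$$
\|\phi-\phi^n\|_\infty\le C_\beta Rn^{-s}.\tag{3.1}
$$

The next theorem requires no regularity of the kernel.

**Theorem 3.1.** *Let $\|\phi\|_1\le1$, $\beta>0$ and $n\ge2$. There is a sum $\phi^n(t)=\sum_{k=1}^n\eta_ke^{-\beta kt}$ such that, for every $L\ge1$,*

$$
d_L(\phi,\phi^n)\le C(\log n)^{-1/2000},
$$

*where $C$ depends only on $L$ and $\beta$.*

*Proof.* Let $m=\lfloor c(\log n)^{1/156}\rfloor$, with $c$ so small that Theorem 2.2 gives $J\le n^{1/4}$. Since $d_L\le4L$, we may assume $m\ge2$. Set $B=m^{1/12}$.

Round $[\phi]_B$ towards zero to a multiple of $1/m$, and call the result $\phi'$. It takes at most $2Bm+1\le M$ values. Markov's inequality gives $\Delta(\phi,\phi')\le1/B+1/m$.

Theorem 2.2 applied to $\phi'$ provides a step kernel $\tilde\phi$. By Theorem 2.1, $d_L(\phi',\tilde\phi)\le Cm^{-1/12}$.

Extend $\tilde\phi$ by zero and take its moving average over intervals of length $n^{-1/2}$. This average is $2B\sqrt n$-Lipschitz and lies within $CBJ/\sqrt n$ of $\tilde\phi$ in $L^1$. By (3.1), some $\phi^n$ satisfies $\|\tilde\phi-\phi^n\|_1\le C_\beta Bn^{-1/4}$. Proposition 1.2 and the triangle inequality now give $d_L(\phi,\phi^n)\le Cm^{-1/12}\le C(\log n)^{-1/1872}$. ∎

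The construction is probabilistic, and it approximates values only. We do not claim that an optimal control for $\phi^n$ is nearly optimal for $\phi$.

**Remark 3.2.** Regularity in time cannot be dropped from Assumption 1.1. Take $\mu=\sigma=f=\lambda_\infty=0$, $\nu=1$ and $\psi(y)=\delta(2+[y]_1)$. Let a jump at time $t$ send $0$ to $3+\cos\omega t$, send $x\in[2,4]$ to $7+(x-3)\cos\omega t$, and fix $[6,8]$. Let $g=0$ on $[0,4]$ and $g(x)=x-7$ on $[6,8]$. After interpolation, these data are bounded and Lipschitz in $x$, uniformly in $\omega$. Integration over the first two jump times gives

$$
V(\phi)=\delta^2\Big(\int_0^1(1-u)\cos(\omega u)\,[\phi(u)]_1\,du+O(\omega^{-1}+\delta)\Big).
$$

As $\omega\to\infty$, the integral tends to $1/4$ for $\phi(u)=\cos\omega u$, while it is $O(n/\omega)$ on $\mathcal M_n$. For a small fixed $\delta$, this excludes uniform convergence.

## 4 Lower bounds for general kernels

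### 4.1 Example: a chain of doubling frequencies

For $j\ge20$, let $\ell_j\in[\frac12j^{-2},j^{-2}]$ be the largest multiple of $2^{-j}$ not exceeding $j^{-2}$. The windows $\Lambda_j=[1/j,\,1/j+\ell_j]$ are disjoint. For $s\in[0,1]$, set $b_j=2^{-sj}/j$ and

$$
\phi_s(t)=\sum_{j\ge20}b_j\sin\big(2\pi2^j(t-1/j)\big)\mathbf 1_{\Lambda_j}(t).
$$

Each term vanishes at the ends of its window and has $s$-Hölder constant at most $2\pi/j$. Hence $\phi_s$ is continuous, $|\phi_s|\le1/20$, and $|\phi_s(t)-\phi_s(t')|\le|t-t'|^s$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $s\in[0,1]$, $n\ge2$ and $\tilde\phi\in\mathcal M_n$,*

$$
d_{10}(\phi_s,\tilde\phi)\ge c\,n^{-s}(\log n)^{-14}.
$$

*The gap occurs in a time-homogeneous problem with two actions, which may depend on $\tilde\phi$. Together with $\phi_s$, this problem satisfies Assumptions 1.1–1.3 of [9].*

*Proof.* See Section 5.3. ∎

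The idea is that control values can check two things: that a window contains an almost pure wave, and that the next window contains a wave twice as fast. A kernel passing these checks on the first $K$ windows must oscillate at a frequency of at least $2^K$.

### 4.2 The worst-case rates

Let $\mathcal K_0$ be the unit ball of $L^1[0,1]$. For $0<s\le1$, let $\mathcal K_s$ consist of the kernels bounded by one with $s$-Hölder constant at most one. Define

$$
e_n(s)=\sup_{\phi\in\mathcal K_s}\ \inf_{\tilde\phi\in\mathcal E_n}d_L(\phi,\tilde\phi).
$$

**Corollary 4.2.** *For $L\ge10$, $n\ge2$ and $0<s\le1$,*

$$
c(\log n)^{-14}\le e_n(0)\le C_L(\log n)^{-1/2000},
\qquad
c\,n^{-s}(\log n)^{-14}\le e_n(s)\le C_Ln^{-s}.
$$

*In particular, accuracy $\varepsilon$ on $\mathcal K_0$ takes $\exp(\varepsilon^{-\Theta(1)})$ real exponentials.*

*Proof.* Combine Theorems 3.1 and 4.1 with (3.1) and Proposition 1.2. ∎

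The lower bound also covers step kernels with $n$ steps and the kernels $p(t)e^{-\beta t}$, $\deg p<n$, of [9, Remark 3.2]. It does not cover complex exponents. We have not optimized the powers of the logarithm, and the exact power remains open.

## 5 Proofs of the main results

### 5.1 Proof of Theorem 2.1

Constants depend only on $L$. Fix a problem in $\mathcal P_L$. We may assume $m\ge2L$. Put $h=1/m$, $t_k=kh$, $I_k=[t_k,t_{k+1})$ and $\varepsilon=h^{1/6}$.

*Step 1: a discrete recursion.* A *history* at step $k$ is a finite list $H=((s_i,w_i))_i$ with $s_i<t_k$ and $|w_i|\le1$. The symbol $\oplus$ appends a pair to a list. A *clock* is a Borel map $\tau$ with $\tau(I_k)\subset I_k$ for every $k$.

Given $y\in\mathbb R$ and a Borel path $a:I_k\to A$, write $\bar\mu_t=\mu(t_k,y,a(t))$, and likewise for $\sigma,\gamma,\nu,f$. Let

$$
\bar\lambda_t=\lambda_\infty(t_k,y)+\psi\Big(\sum_iw_i\phi(\tau(t)-s_i)\Big).
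$$

With all integrals over $I_k$, define

$$
\begin{aligned}
\mathcal T_k^{y,a}u(x,H)={}&\int\bar f_t\,dt+\Big(1-\int\bar\lambda_t\,dt\Big)\,\mathbb E\,u\Big(x+\int\bar\mu_t\,dt+\int\bar\sigma_t\,dW_t,\ H\Big)\\
&+\int\bar\lambda_t\,u\big(x+\bar\gamma_t,\ H\oplus(\tau(t),\bar\nu_t)\big)\,dt,
\end{aligned}
$$

and

$$
u_m=g,\qquad u_k(x,H)=\sup_{|y-x|\le\varepsilon}\ \sup_a\ \mathcal T_k^{y,a}u_{k+1}(x,H).\tag{5.1}
$$

Then $|u_k|\le2L$. For fixed times $s_i$, let $C_k$ be the Lipschitz constant of $u_k$ for the norm $|x|+\sum_i|w_i|$. Compare two arguments using the same $y-x$ and the same $a$. The diffusion step multiplies the distance by at most $1+Ch$ in $L^2$. The jump term has mass $O(h)$, and $\bar\lambda$ is $CB$-Lipschitz. Thus $C_k\le(1+Ch)C_{k+1}+CBh$, so $C_k\le CB$.

It follows that $\mathcal T_k^{y,a}u_{k+1}$ is continuous in $y$, and in $a$ for convergence in measure. The supremum may therefore be restricted to a fixed countable family of pairs $(y-x,a)$. By backward induction, $u_k$ is Borel and has Borel near-maximizers.

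From now on $u_k$ refers to the clock $\tau(t)=t$, and $u_0$ stands for $u_0(0,\emptyset)$.

*Step 2: $V(\phi)\le u_0+CB\varepsilon$.* Let $v_k$ be the convolution of $u_k$, in $x$, with a standard mollifier supported in $[-\varepsilon,\varepsilon]$. Then $|v_k-u_k|\le CB\varepsilon$ and $|\partial_x^iv_k|\le CB\varepsilon^{1-i}$ for $i=1,2,3$. For $|e|\le\varepsilon$ we have $u_k(x-e,H)\ge\mathcal T_k^{x,a}u_{k+1}(x-e,H)$. Averaging over $e$ gives

$$
v_k(x,H)\ge\mathcal T_k^{x,a}v_{k+1}(x,H)\quad\text{for every path }a.\tag{5.2}
$$

For $t,t'\in I_k$ and $v=v_{k+1}$, set

$$
\mathcal G(t,t',x,H,a)=f+\mu\,\partial_xv+\tfrac12\sigma^2\partial_x^2v+\lambda\big[v(x+\gamma,H\oplus(t,\nu))-v(x,H)\big].
$$

Here the coefficients are evaluated at $(t',x,a)$, and $\lambda=\lambda_\infty(t',x)+\psi(\sum_iw_i\phi(t-s_i))$. The function $\mathcal G$ is bounded by $CB/\varepsilon$ and is $CB\varepsilon^{-2}$-Lipschitz in $(t',x)$. Taylor's formula in (5.2) yields

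$$
\int_{I_k}\mathcal G(t,t_k,x,H,a(t))\,dt\le(v_k-v_{k+1})(x,H)+CBh^{3/2}\varepsilon^{-2}.\tag{5.3}
$$

Take any control, and let $H_t$ list the jump times and weights of (1.1) up to time $t$. By Itô's formula,

$$
\mathbb E\Big[v_{k+1}(X_{t_{k+1}},H_{t_{k+1}})-v_{k+1}(X_{t_k},H_{t_k})+\int_{I_k}f\,dt\Big]=\mathbb E\int_{I_k}\mathcal G(t,t,X_t,H_t,\alpha_t)\,dt .
$$

On $I_k$ we have $\mathbb E|X_t-X_{t_k}|\le C\sqrt h$ and $\mathbb P(H_t\ne H_{t_k})\le Ch$. Replacing the integrand by $\mathcal G(t,t_k,X_{t_k},H_{t_k},\alpha_t)$ therefore costs $CBh^{3/2}\varepsilon^{-2}$. Apply (5.3) pathwise and sum over $k$. The claim follows because $h^{1/2}\varepsilon^{-2}=\varepsilon$.

*Step 3: $V(\phi)\ge u_0-CB\varepsilon$.* Choose Borel maps $(x,H)\mapsto(y,a)$ attaining (5.1) up to $h^2$. Use them to run a chain $(\bar X_k,\bar H_k)$ from $(0,\emptyset)$. If $I_k$ contains exactly one candidate $(t,\theta)$, and $\theta\le\bar\lambda_t$, the chain moves to $(\bar X_k+\bar\gamma_t,\bar H_k\oplus(t,\bar\nu_t))$. Otherwise it makes the diffusion step.

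The jump time has density $e^{-2Lh}\bar\lambda_t$, so each transition is within $Ch^2$ in total variation of the one in $\mathcal T_k^{y,a}$. The expected reward of the chain is thus at least $u_0-Ch$.

The selected paths $a$ concatenate to a predictable control. Let $X$ be the corresponding solution of (1.1). Let $G_k$ be the event that, before $t_k$, no block contains two candidates and both systems accept the same candidates. Put $\epsilon_k=\mathbb E[\mathbf 1_{G_k}|X_{t_k}-\bar X_k|^2]$.

Condition on the past at $t_k$ and write $z=X_{t_k}-\bar X_k$. With jumps suppressed, the mean squared difference at $t_{k+1}$ is at most $(1+Ch)z^2+Ch(\varepsilon^2+h)$. A common jump requires a candidate, which has probability $O(h)$, and it contributes at most $Ch(z^2+\varepsilon^2+h)$. Hence $\epsilon_{k+1}\le(1+Ch)\epsilon_k+Ch\varepsilon^2$, and $\epsilon_k\le C\varepsilon^2$.

At a common jump time $t\in I_k$, the two weights differ by at most $C(|X_{t-}-\bar X_k|+\varepsilon)$. Summing over blocks gives $\mathbb E[\mathbf 1_{G_k}\sum_i|w_i-\bar w_i|]\le C\varepsilon$. On $G_k$, and up to the first candidate in $I_k$, the two intensities therefore differ by at most $CB\varepsilon$ in mean. It follows that

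$$
\mathbb P(G_k\setminus G_{k+1})\le Ch^2+CBh\varepsilon,\qquad\text{so}\qquad\mathbb P(G_m^c)\le CB\varepsilon .
$$

Since $f$ and $g$ are bounded and Lipschitz, the claim follows.

*Step 4: a sampled clock.* Let $r=m^{10}$, and draw independent uniform points $\tau_{k,1},\dots,\tau_{k,r}$ in each $I_k$. Divide $I_k$ into $r$ equal intervals, and let $\hat\tau$ equal $\tau_{k,i}$ on the $i$-th. Write $\hat{\mathcal T}$ and $\hat u$ for the objects associated with this clock. We claim that

$$
\mathbb E|\hat u_0-u_0|\le CB/m.\tag{5.4}
$$

Let $\mathcal H_k$ consist of the histories at step $k$ with at most one time per block, all taken from the sample. Set

$$
\delta_k=\sup_{x\in\mathbb R,\ H\in\mathcal H_k}\frac{|\hat u_k-u_k|(x,H)}{1+x^2},
\qquad
\mathrm{err}_k=\Big|\sup_{y,a}\hat{\mathcal T}_k^{y,a}u_{k+1}-u_k\Big| .
$$

One transition multiplies the mean of $1+x^2$ by at most $1+Ch$. Bounding $\mathrm{err}_k$ by a constant when $|x|>m$, we obtain

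$$
\delta_k\le(1+Ch)\delta_{k+1}+Cm^{-2}+\sup_{|x|\le m,\ H\in\mathcal H_k}\mathrm{err}_k(x,H).\tag{5.5}
$$

Fix $x,y,H$. For a time $t\in I_k$ and an action $a$, define

$$
\Xi(t,a)=\big(f,\ \mu,\ \sigma^2,\ \lambda,\ \lambda\,u_{k+1}(x+\gamma,H\oplus(t,\nu))\big)\in\mathbb R^5,
$$

with coefficients at $(t_k,y,a)$ and $\lambda=\lambda_\infty(t_k,y)+\psi(\sum_iw_i\phi(t-s_i))$. For either clock, the operator applied to $u_{k+1}$ equals

$$
\xi_1+(1-\xi_4)\,\mathbb E\,u_{k+1}\big(x+\xi_2+\sqrt{\xi_3}\,W_1,H\big)+\xi_5,
\qquad\text{where }\ \xi=\int_{I_k}\Xi(\tau(t),a(t))\,dt .
$$

This expression is $\frac12$-Hölder in $\xi$, with constant $CB$, on the relevant range. As the path $a$ varies, $\xi$ fills a convex set, by Lyapunov's convexity theorem. The support function of this set is $\int_{I_k}Z_p(\tau(t))\,dt$, where $Z_p(t)=\sup_ap\cdot\Xi(t,a)$. The Hausdorff distance between the sets for the two clocks is thus at most

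$$
D_k=h\sup\Big|\frac1r\sum_{i=1}^rZ_p(\tau_{k,i})-\frac1h\int_{I_k}Z_p(t)\,dt\Big|,
$$

with the supremum over $|p|=1$, $|x|\le m$, $|y-x|\le\varepsilon$ and $H\in\mathcal H_k$. The last term of (5.5) is then at most $CB\sqrt{D_k}$.

The function $Z_p$ is bounded by $C$ and is $CB$-Lipschitz in $(p,x,y,w)$. Condition on the samples in earlier blocks, and put these parameters on a grid of mesh $1/r$. Including the choice of times, there are at most $(Cr)^{Cm}$ possibilities. Hoeffding's inequality and a union bound give

$$
\mathbb ED_k\le Ch\big(\sqrt{m\log r/r}+Bm/r\big)\le Cm^{-4}.
$$

Iterating (5.5) from $\delta_m=0$ proves (5.4).

*Step 5: reading the sample from the pattern.* The number $\hat u_0$ depends on the kernel and the sample only through the array $(\phi(\tau_{k,i}-\tau_{l,j}))_{l<k}$.

Split $\{1,\dots,M\}$ into $m$ consecutive groups of size $2mr$, numbered from zero. From group $k$, select the first $r$ points with label $k$. By Chebyshev's inequality, this fails with probability at most $2m/r$. Given success, the selected points have the law used in Step 4, and the required array consists of edges of the pattern.

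Let $F$ equal $\hat u_0$ on success and zero otherwise. Then $F$ is a function of the pattern that does not depend on $\phi$, and $|F|\le2L$. Steps 2–4 give

$$
|V(\phi)-\mathbb EF(\mathsf S_m(\phi))|\le CBm^{-1/6}.
$$

The same holds for $\tilde\phi$, and the theorem follows. ∎

### 5.2 Proof of Theorem 2.2

Constants are absolute. A *randomized kernel* is a Borel map $P=(P_\varsigma)_{\varsigma\in\Sigma}$ from $\mathbb T$ to probability vectors on $\Sigma$. In its pattern, the edges are independent given the $U_i$, with laws $P(U_i-U_j)$. Write $\|P\|_2^2=\sum_\varsigma\int P_\varsigma^2$. Coupling the edges one by one gives

$$
\mathrm{TV}(\mathsf S_m(P),\mathsf S_m(P'))\le M^3\|P-P'\|_2.\tag{5.6}
$$

We make four replacements. Each changes the law of the pattern by at most $C/M$.

*Step 1: adding independent noise to the edges.* Apply Lemma A.1 to $\varphi(t)=(\phi(t),\phi(-t))$. It gives a set $D\subset[0,M^{-3}]$ with $\log(1/|D|)\le CM^8$. Let $Z,Z',Z_i,Z_{ij}$ be independent and uniform on $D$.

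Replacing $U_i$ by $U_i+Z_i$ preserves the law of the pattern. It changes some label with probability at most $Mm/M^3\le1/M$. We may thus keep the labels of the $U_i$ and use the edges $\phi(U_i+Z_i-U_j-Z_j)$.

For one vertex $i$ at a time, replace $Z_i$ by $Z_{ij}$ in each edge $\{i,j\}$. To bound the cost, condition on all the $U_j$ and on the noise at the other vertices. The edge $\{i,j\}$ is then a coordinate of $\varphi(Z_i+y_j)$, where $y_j$ is $U_i-U_j-Z_j$ or $U_i-U_j-Z_{ji}$. The rest of the pattern is fixed. The $y_j$, $j\ne i$, are independent and uniform, so Lemma A.1 bounds the cost by $2M^{-2}$.

After all $M$ vertices have been treated, we have the pattern of

$$
P_\varsigma(t)=\mathbb P\big(\phi(t+Z-Z')=\varsigma\big).
$$

*Step 2: reduction to few frequencies.* Apply Lemma A.2 with $\eta=M^{-2}$ to obtain integers $\omega_1,\dots,\omega_K$ with $K\le CM^{12}$. The $q$-th Fourier coefficient of $P_\varsigma$ is that of $\mathbf 1_{\{\phi=\varsigma\}}$ multiplied by $|\mathbb Ee^{2\pi iqZ}|^2$. Either this multiplier is below $M^{-4}$, or $q$ is a $\{-1,0,1\}$-combination of the $\omega_j$. Parseval's identity gives

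$$
\|P(\cdot+z)-P\|_2\le2\pi\sum_{j=1}^K\|\omega_jz\|+2M^{-4}.\tag{5.7}
$$

Let $Q=M^{32}$. Let $\zeta\in\mathbb T^K$ have independent coordinates with the Fejér density of degree $Q$, so that $\mathbb E\|\zeta_j\|^2\le1/Q$. For an independent uniform $U\in\mathbb T$, put

$$
Y=\omega U+\zeta,\qquad\mathbf P(y)=\mathbb E[P(U)\mid Y=y],\qquad G(y)=\mathbb E\,\mathbf P(y+\zeta).
$$

Choose a version of $\mathbf P$ whose values are all probability vectors. Then so are those of $G$, and $G$ is a trigonometric polynomial of degree at most $Q$ in each variable.

Let $(U',\zeta')$ be a conditionally independent copy of $(U,\zeta)$ given $Y$. Jensen's inequality, used twice, gives

$$
\|P-G(\omega\,\cdot)\|_2^2\le\mathbb E|P(U)-\mathbf P(Y)|^2\le\mathbb E|P(U)-P(U')|^2 .
$$

The law of $(U,Y)$ is invariant under translation by $(v,\omega v)$, for every $v\in\mathbb T$. So the law of $(U,U')$ is invariant under translation by $(v,v)$, which makes $U$ independent of $U'-U$. Also $\omega(U'-U)=\zeta-\zeta'$. Hence (5.7) gives

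$$
\|P-G(\omega\,\cdot)\|_2\le4\pi KQ^{-1/2}+2M^{-4}\le CM^{-4}.
$$

By (5.6), we may replace $P$ by $G(\omega\,\cdot)$.

*Step 3: lowering the frequencies.* Lemma A.3 with $R=MQ$ gives $\tilde\omega\in\mathbb Z^K$ with $|\tilde\omega_j|\le\exp(CM^{13})$. We compare the patterns of $G(\omega\,\cdot)$ and $\tilde P=G(\tilde\omega\,\cdot)$.

In both patterns, compute each label after adding an independent Fejér variable of degree $Q$ to $U_i$. This changes some label with probability at most $MmQ^{-1/2}\le1/M$. The conditional probability of a label $l$ is now a trigonometric polynomial $\pi_l(U_i)$ of degree at most $Q$. A given outcome has probability

$$
\int_{\mathbb T^M}\prod_i\pi_{l_i}(u_i)\prod_{j<i}G_{\varsigma_{ij}}(\omega u_i-\omega u_j)\,du .
$$

Expand the product. In each term, the frequency of $u_i$ has the form $q_0+q\cdot\omega$, with integer coefficients bounded by $MQ$. The integral depends on $\omega$ only through the list of such forms that vanish. That list is the same for $\tilde\omega$, so the two modified patterns have the same law.

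*Step 4: removing the randomization.* Each $\tilde P_\varsigma$ is a trigonometric polynomial of degree at most $\exp(CM^{13})$, bounded by one. By Bernstein's inequality, it is $\exp(CM^{13})$-Lipschitz. Take $J=\lceil\exp(C'M^{13})\rceil$ with $C'$ large. By (5.6), we may replace $\tilde P$ by $P^*(t)=\tilde P(\lfloor Jt\rfloor/J)$.

Draw the value of $\tilde\phi$ on each of the $J$ cells independently, with law $P^*$. For an outcome $\mathsf s$, let $p_{\mathsf s}$ be its probability under $\mathsf S_m(\tilde\phi)$ given $\tilde\phi$. Let $p^*_{\mathsf s}$ be its probability under $\mathsf S_m(P^*)$.

In two independent samples of $M$ points, the differences indexing the edges are uniform and pairwise independent. They fall in distinct cells except with probability $M^4/J$. When they do, the edges are conditionally independent with the laws prescribed by $P^*$. Therefore

$$
|\mathbb Ep_{\mathsf s}-p^*_{\mathsf s}|\le M^4/J,\qquad|\mathbb Ep_{\mathsf s}^2-(p^*_{\mathsf s})^2|\le M^4/J,
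$$

and $\mathbb E(p_{\mathsf s}-p^*_{\mathsf s})^2\le3M^4/J$. There are at most $M^{M^2}$ outcomes, so

$$
\mathbb E\sum_{\mathsf s}|p_{\mathsf s}-p^*_{\mathsf s}|\le M^{M^2}\sqrt{3M^4/J}\le1/M .
$$

Some realization of $\tilde\phi$ satisfies this bound. ∎

### 5.3 Proof of Theorem 4.1

All implied constants are absolute. We first construct problems whose values measure correlations of the kernel.

Let $0<\kappa\le\ell\le1/4$, and let $\zeta$ have density $2\kappa^{-2}(\kappa-z)$ on $[0,\kappa]$. A *test* consists of:

- a $\kappa^{-1}$-Lipschitz function $\chi:[0,1]\to[-1,1]$ vanishing outside a subset of $[\kappa,1/2]$ of measure at most $2\ell$;
- a nondecreasing $16$-Lipschitz function $\Psi:\mathbb R\to[0,64]$;
- numbers $b\in(0,1]$ and $w\in\{0,1\}$.

For $z\in[0,\kappa]$, the test defines

$$
S_\phi(z)=\frac1\ell\int\chi(u)\,\Psi\Big(\frac{\phi(u)+w\phi(u-z)}b\Big)\,du\ \in[-128,128].
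$$

**Lemma 5.1.** *For every test, every $|q|\le128$ and every $0<\delta\le b/128$, there is a time-homogeneous problem in $\mathcal P_{10}$, with two actions and with $\frac12$-Lipschitz $\psi$ and $\lambda_\infty$, such that every kernel satisfies*

$$
V(\phi)=\tfrac14(1-e^{-1/16})\,\delta\kappa^3\ell\,\Big(\mathbb E[S_\phi(\zeta)\vee q]+O(\kappa^2+\delta\kappa^{-2})\Big).
$$

*Proof.* Take $A=\{0,1\}$, $\sigma=f=0$ and $\psi(y)=\delta\Psi(y/b)$. On $[0,1]\cup[2,3]\cup[4,5]$, let $\mu=1$ and $g=0$. For $u\in[0,1]$, the other coefficients are as follows.

| State | $\lambda_\infty$ | State after a jump | $\nu$ |
|---|---|---|---|
| $u$ | $\frac12(\frac12-u)_+$ | $2$ | $1$ |
| $2+u$ | $\frac12(\kappa-u)_+$ | $4+u$ if $a=1$; $\ 7+\delta\kappa\ell q$ if $a=0$ | $w$ |
| $4+u$ | $0$ | $7+\kappa\chi(u)$ | $0$ |

On $[6,8]$, let $\mu=\gamma=\nu=\lambda_\infty=0$ and $g(x)=x-7$. Interpolate linearly in the gaps and extend by constants. The stated bounds on the coefficients hold.

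Let $T_1,T_2$ be the first two jump times and $z=T_2-T_1$. Their law does not depend on the control, and only the action at $T_2$ matters. Without a second jump the reward is zero. Action $0$ pays $\delta\kappa\ell q$. Action $1$ pays, in conditional expectation,

$$
\int_z^{1-T_1}\kappa\chi(u)\,\lambda(u)\,e^{-\int_z^u\lambda}\,du,
\qquad\lambda(u)=\psi\big(\phi(u)+w\phi(u-z)\big).
$$

Both payments are bounded by $128\delta\kappa\ell$. A predictable control can select the larger one, since both are Borel functions of $(T_1,T_2)$. If $T_1\le1/2$ and $z\le\kappa$, the second payment equals $\delta\kappa\ell(S_\phi(z)+O(\delta))$.

The law of $(T_1,T_2)$ is within $64\delta$ in total variation of the law obtained with $\psi=0$. Under the latter law, the first jump occurs with probability $1-e^{-1/16}$, always before time $1/2$. Given that jump, $z$ has the sub-probability density $\frac12(\kappa-z)_+(1+O(\kappa^2))$. Integrating the larger payment proves the lemma. ∎

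*Step 1: choice of parameters.* Let $\varepsilon$ be a sufficiently small absolute constant, which is a power of two. Let $K$ be the smallest integer above a large constant $K_0(\varepsilon)$ such that

$$
2^K>700K^2n.\tag{5.8}
$$

Let $\ell\in[\frac14K^{-2},\frac12K^{-2}]$ be a power of two, and set

$$
\kappa=\varepsilon\ell=2^{-j_0},\qquad\delta=\varepsilon\kappa^22^{-sK}.
$$

We choose $K_0$ so that $20\le j_0<K$. Then $\delta\le b_j/128$ for $j_0\le j\le K$. We show that some problem of Lemma 5.1 separates $\phi_s$ from $\tilde\phi$ by more than

$$
\varepsilon\delta\kappa^3\ell=\varepsilon^7\ell^62^{-sK}.
$$

This proves the theorem, because $K\le C\log n$ and $2^K\le CK^2n$.

Suppose that no such problem exists. Then, for every test with $b\ge b_K$ and every $|q|\le128$, the means of $(S_{\tilde\phi}(\zeta)-q)_+$ and $(S_{\phi_s}(\zeta)-q)_+$ differ by $O(\varepsilon)$. Taylor's formula at $-128$, with integral remainder, gives

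$$
\mathbb ES_{\tilde\phi}(\zeta)^p=\mathbb ES_{\phi_s}(\zeta)^p+O(\varepsilon),\qquad p=1,2,3,4.\tag{5.9}
$$

*Step 2: the correlations of $\tilde\phi$.* For $j_0\le j\le K$, let $\Lambda'_j=[1/j,1/j+\ell]\subset\Lambda_j$. This interval contains a whole number of periods of $\phi_s$. Define

$$
\chi_j(u)=1\wedge\frac{\operatorname{dist}(u,\mathbb R\setminus\Lambda'_j)}{\kappa},
\qquad
\varphi_j=[\tilde\phi/b_j]_2\,\mathbf 1_{\Lambda'_j}.
$$

The points within $\kappa$ of the ends of $\Lambda'_j$ contribute $O(\varepsilon)$ to each average below.

Each of the functions $[y]_2$, $[y]_2^2$ and $(|[y]_2|-1)_+$ is a difference of two admissible functions $\Psi$. So (5.9), with $p=1$, $w=0$, $b=b_j$ and $\chi=\chi_j$, gives

$$
\frac1\ell\int\varphi_j=O(\varepsilon),\qquad
\frac1\ell\int\varphi_j^2=\frac12+O(\varepsilon),\qquad
\frac1\ell\int(|\varphi_j|-1)_+=O(\varepsilon).\tag{5.10}
$$

In particular, $\tilde\phi=b_j\varphi_j$ on $\Lambda'_j$ outside a set of measure $O(\varepsilon\ell)$. By Plancherel's theorem, there is a probability measure $\rho_j$ on $\mathbb R_+$ such that

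$$
R_j(z):=\frac{\int\varphi_j(u)\varphi_j(u-z)\,du}{\int\varphi_j^2}=\int\cos(yz)\,\rho_j(dy).
$$

For $j<K$, take $w=1$, $b=b_j$, $\Psi(y)=(4+[y]_4)^2$ and $\chi=x_1\chi_j+x_2\chi_{j+1}$, with $|x_1|,|x_2|\le1$. Write $\varrho=b_{j+1}/b_j\in[\frac14,1]$. Expanding the square and using (5.10), we get, uniformly in $z\in[0,\kappa]$,

$$
S_{\tilde\phi}(z)=x_1\big(17+R_j(z)\big)+x_2\big(16+\varrho^2+\varrho^2R_{j+1}(z)\big)+O(\varepsilon).
$$

The same formula holds for $\phi_s$, with $\cos(2\pi2^iz)$ in place of $R_i(z)$. Both sides of (5.9) are polynomials in $(x_1,x_2)$, so we may compare their coefficients. It follows that the mixed moments of degree at most four of

$$
\big(R_j(\zeta),R_{j+1}(\zeta)\big)\qquad\text{and}\qquad\big(\cos(2\pi2^j\zeta),\cos(2\pi2^{j+1}\zeta)\big)
$$

agree up to $O(\varepsilon)$. Now

$$
F(y):=\mathbb E\cos(y\zeta)=\Big(\frac{\sin(\kappa y/2)}{\kappa y/2}\Big)^2
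$$

vanishes at $2\pi2^i$ for every $i\ge j_0$. Therefore

$$
\mathbb ER_j(\zeta)=O(\varepsilon),\qquad
\mathbb ER_j(\zeta)^2=\tfrac12+O(\varepsilon),\qquad
\mathbb E\big(R_{j+1}(\zeta)-2R_j(\zeta)^2+1\big)^2=O(\varepsilon).\tag{5.11}
$$

The first two estimates also hold for $j=K$.

*Step 3: the frequencies double.* We have $\int F\,d\rho_j=\mathbb ER_j(\zeta)=O(\varepsilon)$ and $0\le F(2y)\le F(y)$. Hence

$$
\int\mathbb E\big(R_j(\zeta)-\cos y\zeta\big)^2\rho_j(dy)=\frac12+\frac12\int F(2y)\,\rho_j(dy)-\mathbb ER_j(\zeta)^2=O(\varepsilon).
$$

By Markov's inequality, there is a set $Y_j\subset\mathbb R_+$ with $\rho_j(Y_j)\ge3/4$ on which

$$
F(y)+\mathbb E\big(R_j(\zeta)-\cos y\zeta\big)^2=O(\varepsilon).
$$

Choose any points $y_j\in Y_j$. By (5.11) and the double-angle formula, $\mathbb E(\cos y_{j+1}\zeta-\cos2y_j\zeta)^2=O(\varepsilon)$. On the other hand, for distinct $y,y'\ge0$,

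$$
\mathbb E(\cos y\zeta-\cos y'\zeta)^2\ge1-F(y-y')-F(y+y')\ge1-\frac8{\kappa^2(y-y')^2}.
$$

For small $\varepsilon$, this forces $\kappa|y_{j+1}-2y_j|\le4$. Thus $\kappa y_{j+1}-4\ge2(\kappa y_j-4)$. Since $F>1/20$ on $[0,5/\kappa]$, we also have $\kappa y_{j_0}\ge5$. It follows that $\kappa y_K\ge2^{K-j_0}$, that is, $y_K\ge2^K$. As $y_K\in Y_K$ was arbitrary,

$$
\rho_K([2^K,\infty))\ge3/4.\tag{5.12}
$$

*Step 4: counting oscillations.* Since $\tilde\phi\in\mathcal M_n$, the total variation of $\varphi_K$ is at most $8n$. Also $|\varphi_K|\le2$ and $\int\varphi_K^2\ge\ell/4$. For $z>0$, we obtain

$$
1-R_K(z)=\frac{\int(\varphi_K(u)-\varphi_K(u-z))^2\,du}{2\int\varphi_K^2}\le\frac{64nz}\ell .
$$

Average over $z\in[0,2^{1-K}]$. The average of $1-\cos yz$ is at least $1/2$ when $y\ge2^K$. So (5.12) gives $3/8\le64n2^{-K}/\ell$, whence $2^K\le700K^2n$. This contradicts (5.8). ∎

## A Technical lemmata

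These three lemmata are known tools, stated in the forms we need.

**Lemma A.1** (pinning, after [13, 14]). *Let $M\ge2$, and let $\varphi$ be a Borel function on $\mathbb T$ with at most $M^2$ values. There is a Borel set $D\subset[0,M^{-3}]$ with $\log(1/|D|)\le CM^8$ such that, for independent $Z,Z_1,\dots,Z_M$ uniform on $D$,*

$$
\operatorname{dep}(D):=\int_{\mathbb T^M}\mathrm{TV}\Big(\big(\varphi(Z+y_j)\big)_{j\le M},\big(\varphi(Z_j+y_j)\big)_{j\le M}\Big)\,dy\le2M^{-2}.
$$

*Proof.* Let $Z_0$ be uniform on $[0,M^{-3}]$, and let $Y=(Y_i)_{i\ge1}$ be independent uniform points of $\mathbb T$, independent of $Z_0$. Put $\xi_i=\varphi(Z_0+Y_i)$. Let $h_R$ be the conditional entropy of $\xi_{R+1}$ given $(Y,\xi_1,\dots,\xi_R)$. By exchangeability, $h_R$ is nonincreasing, and $0\le h_R\le2\log M$. Hence some $R\le M^7$ satisfies $h_R-h_{R+M}\le2M^{-6}\log M$.

Condition on $(Y,\xi_1,\dots,\xi_R)$. The relative entropy of the law of $(\xi_{R+1},\dots,\xi_{R+M})$ with respect to the product of its marginals has mean

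$$
\sum_{i=0}^{M-1}(h_R-h_{R+i})\le2M^{-4}.
$$

Under this conditioning, $Z_0$ is uniform on

$$
D=\{z\in[0,M^{-3}]:\varphi(z+Y_i)=\xi_i\text{ for all }i\le R\},
$$

and $D$ is independent of $(Y_i)_{i>R}$. Pinsker's and Jensen's inequalities give $\mathbb E\operatorname{dep}(D)\le M^{-2}$. So $\operatorname{dep}(D)\le2M^{-2}$ with probability at least $1/2$.

Given $Y$, there are at most $M^{2R}$ possible sets $D$. So $|D|\ge\frac14M^{-3-2R}$ with probability at least $3/4$. Some realization has both properties. ∎

**Lemma A.2** (Chang [4]). *Let $Z$ be uniform on $D\subset\mathbb T$, with $|D|>0$, and let $0<\eta\le1$. There are integers $\omega_1,\dots,\omega_K$, with $K\le2\eta^{-2}\log(1/|D|)$, whose $\{-1,0,1\}$-combinations include every integer $q$ with $|\mathbb Ee^{2\pi iqZ}|\ge\eta$.*

*Proof.* The set of such $q$ is finite. Take a maximal subset $\{\omega_j\}$ with no nontrivial vanishing $\{-1,0,1\}$-combination. Maximality gives the spanning property.

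Choose phases so that $S(t)=\sum_j\cos(2\pi\omega_jt+\theta_j)$ satisfies $\mathbb ES(Z)\ge K\eta$. For $|x|\le1$ we have $e^{\eta x}\le\cosh\eta+x\sinh\eta$. Expanding the resulting product, and using the absence of relations, gives $\int e^{\eta S}\le(\cosh\eta)^K$. Hence

$$
e^{K\eta^2}\le\mathbb Ee^{\eta S(Z)}\le|D|^{-1}e^{K\eta^2/2}.\qquad∎
$$

**Lemma A.3.** *For $\omega\in\mathbb Z^K$ and an integer $R\ge1$, there is $\tilde\omega\in\mathbb Z^K$ with $|\tilde\omega_j|\le(K+2)!\,(R+1)^{K+1}$ such that*

$$
q_0+q\cdot\omega=0\iff q_0+q\cdot\tilde\omega=0
$$

*for all integer vectors $(q_0,q)$ with entries bounded by $R$.*

*Proof.* We use the following consequence of [17, Theorem 17.1]. If an integer system $\mathbf Ax\le\mathbf b$ in $K$ unknowns has an integer solution, then it has one whose entries are bounded by $K+1$ times the largest absolute subdeterminant of $[\mathbf A\ \mathbf b]$.

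For each $(q_0,q)$, require $q_0+q\cdot x$ to be at least $1$, equal to $0$, or at most $-1$, according to its sign at $x=\omega$. This system is solved by $\omega$, and its subdeterminants are at most $(K+1)!\,(R+1)^{K+1}$ in absolute value. ∎

## B Proof of Proposition 1.2

For the upper bound, run both systems with the same noise and the same control. They coincide until the first candidate accepted by only one of them. Up to that time,

$$
|\lambda_t-\tilde\lambda_t|\le L\sum_{s<t}1\wedge|\phi-\tilde\phi|(t-s),
$$

where the sum is over candidate times. These have rate $2L$, so the systems separate with probability at most $2L^2\Delta(\phi,\tilde\phi)$. Their rewards differ by at most $4L$.

For the lower bound, we let the controller bet on the second jump. Take $A=\{-1,1\}$, $\sigma=\lambda_\infty=0$, $\nu=1$ and $\psi(y)=(2+[y]_2)/4$. The state rests at $0$ until the first jump time $T_1$. It then moves to $2$ and travels through $[2,3]$ at unit speed. At $2+u$, the running reward is $-a\psi(\phi(u))$, and a jump leads to the absorbing state $5+a$, with terminal reward $a$. All other rewards on these states vanish. Linear interpolation gives a problem in $\mathcal P_{10}$.

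The law of $N$ does not depend on the control. Compensating the second jump and optimizing the sign gives

$$
V(\tilde\phi)=\mathbb E\int_0^1\mathbf 1_{\{N_{t-}=1\}}\,\big|\psi(\tilde\phi(t-T_1))-\psi(\phi(t-T_1))\big|\,dt .
$$

Thus $V(\phi)=0$. The density of a first jump at $s$, with no other jump before $t$, is at least $1/(2e)$. Since $|\phi|\le1$, we have $|\psi(\tilde\phi)-\psi(\phi)|\ge\frac14(1\wedge|\tilde\phi-\phi|)$. Hence $V(\tilde\phi)\ge\Delta(\phi,\tilde\phi)/(8e)$. ∎
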